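\documentclass[12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\mx}{\mathbf{X}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title[Matching Tests after Selection]{Feature Selection on a Tree Learned from the Same Data: When Matching Tests Need No Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Graph-based feature selection clusters the features into a tree and then tests the nodes of the tree, using the same $n$ observations for both tasks. We ask whether this reuse is harmless, and find that the answer depends on the test. With an exact permutation test of means, the familywise error rate can be arbitrarily close to $1$, even for Gaussian data of fixed dimension. The multisample cross-match test, in contrast, tolerates a great deal of selection. An analyst may make $q$ adaptive comparisons of sample averages involving the labels, and then choose one of $e^H$ matchings. The uncorrected test stays asymptotically exact if $qH=o(n)$, and this order is sharp. A tail version of this result shows that the single-linkage tree leads to the rejection of a null node with probability at most $\alpha+o(1)$, without distributional assumptions. With $s$ signal features out of $d$, this holds for $sd$ up to nearly $n$, and up to nearly $n^2$ if standard deviations are stored with finite precision. The proof treats the two ends of each matched pair as the inputs of two communicating parties.
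\end{abstract}

\maketitle

\section{Introduction}

In high-dimensional studies, the hypotheses to be tested are often suggested by the data. The graph-based feature selection (GFS) algorithm of Ghosh et al.\ \cite{gfs} is an example. Given samples from $K$ distributions on $\R^d$, it builds a single-linkage tree from the pooled correlations of the features. It then descends the tree by the rule of Meinshausen \cite{mein}, testing equality of the $K$ distributions at each node. The test used in practice is the MMCM test \cite{mmcm}, a multisample form of Rosenbaum's cross-match test \cite{rosen}. Theorem 1 of \cite{gfs} bounds the familywise error rate (FWER) by $\alpha+o(1)$, for fixed $d$ and any consistent test.

The proof of that theorem treats the tree as fixed. In regression this is legitimate, because the tree is a function of the design, on which one conditions \cite{mein,mb}. Elsewhere, a separate sample has been set aside to build the tree \cite{huryn}. GFS does neither. Its tree never uses the class labels directly, but the signal features carry them. The sample correlation between a signal feature and a null feature is therefore partly a $K$-sample statistic of the null feature, and it helps to decide which null hypotheses get tested. This can matter whenever the tree remains random in large samples, as it does for independent features. We ask: \emph{may the tree and the tests share their data?}

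For a general test the answer is no (Theorem \ref{counter}). For the MMCM test it is yes, and the reason extends well beyond trees. Conditioning on the outcome of many comparisons of sample averages hardly changes the null law of the MMCM statistic, even in the tails (Theorem \ref{cond}). This gives the sharp budget $qH=o(n)$ for choosing among $e^H$ matchings with $q$ comparisons (Theorem \ref{budget}). It also gives control of false rejections for GFS with its own tree, in a range that includes $d\gg n$, and for trees that use the labels openly (Theorem \ref{main}).

General corrections for adaptivity shrink the level by a factor exponential in the information used for selection \cite{rrst}. Selective tests instead recompute the null law given the selection \cite{kubler}. Here the level and the null law are both left unchanged. The closest statistical result that we know is due to Bhattacharya \cite{bhatt}, who showed that the cross-match test has zero Pitman efficiency. In our terms, the statistic of one prespecified graph is asymptotically independent of a fixed score statistic. We allow polynomially many adaptively chosen averages with no moment conditions, a graph selected from their comparisons, and selection events of vanishing probability.

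Our method comes from communication complexity. For two balanced classes, the cross-count is the Hamming distance between the labels at the left and right ends of the matched pairs. Chakrabarti and Regev \cite{cr} proved that two parties need order $n$ bits to estimate this distance within $\sqrt n$, and Hadar et al.\ \cite{hlps} gave an information-theoretic proof. Girish et al.\ \cite{gstw} proved that the output of a $q$-bit protocol has covariance $O(\sqrt q)$ with this distance. Lemma \ref{mean} is a version of their bound for rare events and general product spaces, with a different proof. Our passage from a mean bound to a distributional one follows the use of restrictions in coin theorems \cite{agrawal}. Lemma \ref{part} adapts Clarkson's random sampling argument \cite{clarkson}, together with the square-root saving for set disjointness under product measures found by Babai, Frankl and Simon \cite{bfs}.

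Section \ref{meth} describes the algorithm and our model of selection. Section \ref{theory} proves the guarantees, and Section \ref{loc} gives the counterexample. Section \ref{disc} contains a discussion, and the lemmas are proved in the Appendix.

\section{Methodology}\label{meth}

Let $(X_i,Y_i)$, $1\le i\le n=2N$, be independent. The label $Y_i\in[K]$ has law $\pi$, and $X_i\sim F_k$ given $Y_i=k$. The number $K\ge2$ is fixed and $\min_k\pi_k\ge\pi_*>0$. The dimension $d$ and the laws $F_k$ are arbitrary and may depend on $n$. Write $\mx$ for the $n\times d$ data matrix and $\mx_C$ for its columns in $C\subseteq[d]$.

For a perfect matching $M$ of $[n]$, let $A_{kl}$ count the edges joining class $k$ to class $l$, and put $A=(A_{kl})_{k<l}$. The MMCM statistic is
$$T(M)=(A-\e_0A)^\top\mathrm{Cov}_0(A)^{-1}(A-\e_0A),$$
where the moments refer to a uniformly random permutation of the labels. We set $T(M)=0$ if the covariance is singular. Let $\chi\ge0$ be a random variable whose square is chi-squared with $\binom K2$ degrees of freedom. The $p$-value $p^C$ is the upper tail of $\chi^2$ at $T(M_C)$, where $M_C$ is the minimum-length matching of the rows of $\mx_C$. We only use that $M_C$ is a function of $\mx_C$.

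Let $\mathcal T$ be a binary tree of clusters with root $[d]$ and singleton leaves. A node $C$ is \emph{significant} if $p^C\le\alpha|C|/d$, where $\alpha\in(0,1)$ is fixed. It is \emph{rejected} if it and all its ancestors are significant. GFS outputs the union $S$ of the rejected nodes that have no rejected child. To obtain the \emph{single-linkage tree}, insert the pairs of features as edges in decreasing order of pooled sample correlation, with ties broken by index. The nodes are the connected components that appear along the way. An undefined correlation is set to $0$.

As in \cite{gfs}, the signal set $L$ is such that the $F_k$ agree on the coordinates $L^c$ jointly, but not on any single coordinate of $L$. We assume that it exists and that $s=|L|\ge1$. A node is \emph{null} if it is contained in $L^c$. Let $\mathcal V$ be the event that some null node is rejected. Then $\mathrm{FWER}=\p(S\not\subseteq L)$ satisfies
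\begin{equation}\label{fwer}
\p(\mathcal V)\le\mathrm{FWER}\le\p(\mathcal V)+\p(\text{some node meeting $L$ is not significant}).
\end{equation}
Indeed, an output node that meets both $L$ and $L^c$ has a child that meets $L$ and is not significant. The last term concerns power, and tends to $0$ for fixed $d$ and a consistent test, however the tree is built. Our concern is $\p(\mathcal V)$.

To describe selection, let $\xi_1,\dots,\xi_n$ be independent random elements of standard Borel spaces, not necessarily identically distributed. Fix an integer $D\ge\max\{10,3K\}$.

\begin{definition}
An additive statistic is a sum $\sum_if_i(\xi_i)$ of real measurable functions. A query returns the sign, in $\{-,0,+\}$, of a polynomial of degree at most $D$ in at most $D$ additive statistics. A half-space is an event $\{\sum_if_i(\xi_i)<0\}$ or $\{\sum_if_i(\xi_i)\le0\}$.
\end{definition}

For example, a bounded number of queries suffices to compare two sample correlations, or two one-way $F$-statistics, exactly.

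\begin{definition}
An event $E$ is a $(q,m)$-event if one can ask at most $q$ queries, each chosen from the earlier answers, with the following property. Given the answers, $E$ either fails or is equivalent to an intersection of at most $m$ half-spaces determined by these answers.
\end{definition}

Thus a $(q,0)$-event is one decided by $q$ queries. Fixing the values of some of the $\xi_i$ turns a $(q,m)$-event into a $(q,m)$-event in the others. Constants, including those in $O(\cdot)$ and $\lesssim$, depend only on $K,\pi_*,D$ and $\alpha$.

\section{Theoretical Guarantees after Selection}\label{theory}

We begin with the estimate from which the other guarantees follow.

\begin{thm}\label{cond}
Suppose that each $Y_i$ is a function of $\xi_i$ and has law $\pi$. Let $M$ be a fixed perfect matching, let $u\ge\lambda\ge1$, and let $E$ be a $(q,m)$-event with $\p(E)\ge e^{\lambda-u}$. Put
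\begin{equation}\label{kappa}
\kappa=q+u+(u+\sqrt{mu})\log(m+1),\qquad \eps=\sqrt{u\kappa/n}.
\end{equation}
There is a constant $c_0$ such that, if $\eps\le1/c_0$ and $\eta=c_0\sqrt{\lambda\eps}$, then for all $x$,
$$\p(\chi\ge x+\eta)-c_0e^{-\lambda}\le\p\big(\sqrt{T(M)}\ge x\,\big|\,E\big)\le\p(\chi\ge x-\eta)+c_0e^{-\lambda}.$$
\end{thm}

\begin{proof}
Say that a statement holds \emph{typically} if it fails with probability $O(e^{-\lambda})$ given $E$. Since $\kappa\ge u\ge\lambda\ge1$, we have
\begin{equation}\label{sizes}
\lambda/\sqrt n\le u/\sqrt n\le\eps,\qquad u/n\le\eps^2.
\end{equation}
Let $h$ and $W=N^{-1/2}\sum_{\{i,j\}\in M}h(Y_i,Y_j)$ be as in Lemma \ref{rep}. We will couple $W$, given $E$, with a sum of independent vectors.

\emph{Step 1: revealing the edges.} Orient the edges of $M$ and list them in an independent, uniformly random order. Let $\mathcal F_t$ record the first $t$ edges and the $\xi_i$ at their ends. Let $h_t$ be the value of $h$ on the $t$-th edge. Let $\tau$ be the first $t$ with $\p(E\mid\mathcal F_t)<e^{-u}$. Then $\p(E,\tau<\infty)\le e^{-u}$, so typically $\tau=\infty$.

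Let $\theta_t$ be the law of the label pair of edge $t+1$, given $\mathcal F_t$ and $E$. It is the average of the conditional laws of the $N-t$ unrevealed label pairs. For $t<\tau$, the unrevealed variables follow their product law conditioned on a $(q,m)$-event of probability at least $e^{-u}$. Hence
\begin{equation}\label{drift}
\Big|\int h\,d\theta_t\Big|\lesssim\frac{\sqrt{u\kappa}}{N-t},\qquad
\|\theta_t-\pi\otimes\pi\|_{\mathrm{TV}}\le\sqrt{\frac u{N-t}}.
\end{equation}
The first bound is Lemma \ref{mean}, applied to each product in the decomposition of $h$. For the second, the conditioned law has relative entropy at most $u$ with respect to the product law. Superadditivity and convexity give $\KL(\theta_t\|\pi\otimes\pi)\le u/(N-t)$, and Pinsker's inequality applies.

\emph{Step 2: the coupling.} Work given $E$. At each time $t+1$, use fresh randomness to draw a label pair of law $\pi\otimes\pi$, maximally coupled with the true pair given the past. The new pairs are i.i.d. Write $h'_t$ for their values of $h$, and $W'=N^{-1/2}\sum_th'_t$.

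Put $r=\lceil\eps N\rceil$, and consider the bounded increments $h_t-h'_t$ up to time $\tau\wedge(N-r)$. By \eqref{drift}, the norms of their conditional means sum to $O(\sqrt{u\kappa}\log(1/\eps))$, and their conditional second moments sum to $O(\sqrt{un})$. By Freedman's inequality \cite{freedman}, a martingale with bounded increments and predictable variation at most $v$ is $O(\sqrt{\lambda v}+\lambda)$ with probability $1-O(e^{-\lambda})$. So typically, using \eqref{sizes},
\begin{equation}\label{first}
N^{-1/2}\Big|\sum_{t\le N-r}(h_t-h'_t)\Big|\lesssim\eps\log\frac1\eps+\sqrt\lambda\Big(\frac un\Big)^{1/4}+\frac\lambda{\sqrt n}\lesssim\sqrt{\lambda\eps}.
\end{equation}
The sequence $(h_t)$ is exchangeable given $E$. Hoeffding's inequality for sampling without replacement \cite{hoeffding}, applied to its last $r$ terms, shows that typically
$$N^{-1/2}\sum_{t\le N-r}h_t=(1-r/N)W+O(\sqrt{\lambda r/N}).$$
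The same holds for $(h_t')$ and $W'$. As $r/N\le2\eps\le1/2$, it follows from \eqref{first} that typically $|W-W'|\lesssim\sqrt{\lambda\eps}$.

\emph{Step 3: conclusion.} Let $\hat\pi$ be the vector of class proportions. By Hoeffding's inequality, $|\hat\pi-\pi|^2\lesssim u/n$ outside an event of unconditional probability $O(e^{-u})$, and hence typically. Also $|W'|\lesssim\sqrt\lambda$ typically. Lemma \ref{rep} and \eqref{sizes} now give, typically,
$$\big|\sqrt{T(M)}-|W'|\big|\lesssim\sqrt{\lambda\eps}.$$
Finally we use Zaitsev's theorem \cite{zaitsev}. Let $Z$ be a sum of independent centered vectors in $\R^k$ of norm at most $b$, and let $G$ be centered Gaussian with the same covariance. Then for every Borel set $B$ and $t>0$,
$$\p(Z\in B)\le\p(\mathrm{dist}(G,B)<t)+c_ke^{-t/(c_kb)},$$
and the same holds with $Z$ and $G$ interchanged. Apply this with $Z=W'$, $b\asymp n^{-1/2}$ and $t\asymp\lambda/\sqrt n\le\eps$. Since $|G|$ has the law of $\chi$, the theorem follows.
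\end{proof}

Next we determine how much selection a single test can bear. A \emph{$(q,H)$-rule} first inspects $\mx$ freely and draws up a list of at most $e^H$ perfect matchings. It then asks at most $q$ adaptive queries about $\xi_i=Y_i$, which may depend on $\mx$, and picks a matching $\hat M$ from the list.

\begin{thm}\label{budget}
Suppose that $F_1=\dots=F_K$ and $q,H\ge1$.
\begin{enumerate}
\item Every $(q,H)$-rule satisfies
$$\e\sup_x\big|\p(T(\hat M)\ge x\mid\mx,\hat M)-\p(\chi^2\ge x)\big|\lesssim(qH/n)^{1/5}.$$
\item If $H\le q\le n$ and $qH/n\to\infty$, there are $(q,H)$-rules for which $T(\hat M)\to\infty$ in probability.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Condition on $\mx$, which is independent of the labels. A rule has at most $3^q$ outcomes, so we may assume $H\le2q$. We may also assume that $\delta=qH/n$ is small. Take $\lambda=\log(1/\delta)$ and $u=H+2\lambda$. The outcomes of probability less than $e^{\lambda-u}$ have total probability at most $\delta$. For every other outcome $M$, apply Theorem \ref{cond} to the $(q,0)$-event $\{\hat M=M\}$. Here $\eps\lesssim\lambda\sqrt\delta$, so $\eta\lesssim\lambda\delta^{1/4}\lesssim\delta^{1/5}$. The claim follows because $\chi$ has a bounded density.

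(2) Let $J=\min\{\lfloor H\rfloor,\lfloor q/(4K)\rfloor\}$ and $b=\lfloor q/(4KJ)\rfloor$. Then $J\gtrsim H$ and $Jb\gtrsim q$. Form $J$ disjoint blocks, each made of $b$ quadruples of observations. Their labels can be learned with $4KJb\le q$ queries. In each block, match all quadruples in the pattern $\{12,34\}$ or all in the pattern $\{13,24\}$, whichever gives the larger sum of the first coordinate of $h$. Match the other observations in a fixed way. The list has $2^J\le e^H$ members.

If $U$ and $V$ are the two sums in a block, then $U-V$ is a sum of $b$ i.i.d.\ bounded centered variables of variance $4$. Thus $\e\max\{U,V\}=\frac12\e|U-V|\gtrsim\sqrt b$, while $\mathrm{Var}\max\{U,V\}\le4b$. The blocks are independent. So the first coordinate of $W$ has variance at most $2$ and mean $\gtrsim J\sqrt{b/n}\gtrsim\sqrt{qH/n}$. Lemma \ref{rep} completes the proof.
\end{proof}

For instance, one may keep the $k$ features with the largest $F$-statistics and run the MMCM test on them. This takes $q=O(d)$ and $H\le k\log d$, so the test is asymptotically exact when $kd\log d=o(n)$.

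We now return to GFS, whose levels can be as small as $\alpha/d$.

\begin{thm}\label{main}
Run GFS with the MMCM test. Then $\p(\mathcal V)\le\alpha+o(1)$, uniformly in $F_1,\dots,F_K$, in each of the following cases.
\begin{enumerate}
\item $\mathcal T$ is the single-linkage tree, and $sd=o(n/\log^5n)$.
\item $\mathcal T$ is the single-linkage tree, the sample standard deviations in the correlations are rounded by a monotone step function with at most $\exp(\log^2n)$ values, and $sd=o(n^2/\log^{14}n)$.
\item $\mathcal T$ is determined by $q$ adaptive queries about $\xi_i=(X_i,Y_i)$, and $(d+\log n)(q+d+\log n)=o(n/\log^4n)$.
\end{enumerate}
The same holds for fixed class sizes $n_k\ge\pi_*n$, with the rows in random order.
\end{thm}

\begin{proof}
Condition throughout on $\mx_{L^c}$. The variables $\xi_i=(X_i,Y_i)$ remain independent, and each $Y_i$ still has law $\pi$. The matching $M_C$ is now fixed for every $C\subseteq L^c$. Let $E_C$ be the event that $C$ is a maximal null node of $\mathcal T$. Maximal null nodes are disjoint, so
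\begin{equation}\label{anti}
\sum_C|C|\,\p(E_C)\le d,\qquad\text{and}\qquad\mathcal V\subseteq\bigcup_C\big(E_C\cap\{p^C\le\alpha|C|/d\}\big).
\end{equation}
We split each $E_C$ into disjoint pieces to which Theorem \ref{cond} applies. Take $\lambda=3\log n$, and note that $d\le n^2$ in all cases.

In case (3), the pieces are the events $E_C$ themselves. There are at most $2^d$ of them, and each is a $(q,0)$-event. Take $u=d+4\log n$.

In cases (1) and (2), let $\mathcal T_0$ be the single-linkage tree of the features in $L^c$ alone, which is now fixed. A component contained in $L^c$ is also a component of the graph induced on $L^c$. So every null node of $\mathcal T$ belongs to $\mathcal T_0$. Conversely, a non-singleton $C\in\mathcal T_0$ belongs to $\mathcal T$ exactly when no pair in $C\times L$ is inserted before the pair that creates $C$ in $\mathcal T_0$. This property passes to descendants. Writing $C^+$ for the parent of $C$ in $\mathcal T_0$, we get
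$$E_C=\{C\in\mathcal T\}\setminus\{C^+\in\mathcal T\},$$
where the second event is omitted if $C=L^c$.

Enumerate $C^+\times L$ in a fixed way, and split $E_C$ according to the first pair in this enumeration that witnesses $C^+\notin\mathcal T$. Altogether there are at most $2d\cdot sd\le2n^4$ pieces. Each is defined by at most $2sd$ inequalities between a fixed number and the correlation of a null feature with a signal feature. Take $u=8\log n$.

In case (1), each piece is an $(O(sd),0)$-event, so $\kappa\lesssim sd+\log n$. In case (2), binary search finds the rounded standard deviations of the signal features with $O(s\log^2n)$ queries. Given these values, each correlation in question is an additive statistic, because centering the fixed null column suffices to compute the covariance. So each piece is an $(O(s\log^2n),2sd)$-event, and $\kappa\lesssim\sqrt{sd}\log^2n$.

In all three cases $\eps=o(\log^{-2}n)$, and hence $\eta=o(\log^{-1/2}n)$. The pieces of probability less than $e^{\lambda-u}$ have total probability $O(1/n)$. Define $x_C$ by $\p(\chi\ge x_C)=\alpha|C|/d$, so that $x_C\lesssim\sqrt{\log n}$. The hazard rate of $\chi$ at $x\ge0$ is $O(1+x)$. For every other piece $E\subseteq E_C$, Theorem \ref{cond} therefore gives
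$$\p\big(p^C\le\alpha|C|/d\,\big|\,E\big)\le e^{O(\eta\sqrt{\log n})}\,\alpha|C|/d+O(n^{-3}).$$
Multiply by $\p(E)$ and sum. By \eqref{anti}, the result is at most $(1+o(1))\alpha+O(dn^{-3})$, as required.

For fixed class sizes, take $\pi_k=n_k/n$ and condition on the event that the sizes are $n_1,\dots,n_K$. This event is independent of $\mx_{L^c}$, is decided by $K$ queries, and has probability at least $(n+1)^{-K}$. Intersect every piece with it and increase $u$ by $K\log(n+1)$. The argument is otherwise unchanged.
\end{proof}

By \eqref{fwer}, the FWER bound of \cite{gfs} thus holds with the data-built tree when the test is MMCM. Case (2) covers standard deviations stored with $\log^2n$ bits, and allows $d=n^{2-\delta}$ for any $\delta>0$ when $s$ is bounded. Case (3) covers, for example, complete linkage on the correlations within one class, for $d\le n^{1/3}/\log^2n$.

\section{A Counterexample in the Location Setting}\label{loc}

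Consider the permutation test based on the Euclidean distance between two class means. It is exact at every fixed null node, and consistent against any shift in mean.

\begin{thm}\label{counter}
Let $\alpha,\gamma\in(0,1)$, $K=2$ and $\pi=(\frac12,\frac12)$. There are a dimension $d$ and Gaussian laws $F_1,F_2$ with a common covariance, none depending on $n$, such that GFS with the single-linkage tree and this permutation test has $\liminf_n\mathrm{FWER}\ge\gamma$.
\end{thm}

\begin{proof}
We let null features join a large cluster one at a time. The signal features will tend to interrupt this growth just after an extreme feature has joined.

Let $\zeta_1,\dots,\zeta_J$ be jointly Gaussian and standard, with correlation $-1/3$ between neighbors and $0$ otherwise. Define $z$ by $\p(|\zeta_1|>z)=\alpha/4$, and take $J=\lceil a/\p(\zeta_1>x)\rceil$. Alternate terms are independent, so some $\zeta_k$ exceeds $x$ with probability at least $1-e^{-a/2}$. For fixed $a$, as $x\to\infty$,
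$$\p(\zeta_1>x)+J\,\p(\zeta_2>x,\ |\zeta_1|\le z)\to0.$$
We can therefore choose $a$, then $x$, and then $x_1>\dots>x_J$ close to $x$, so that with probability greater than $\gamma$ some $k\ge2$ satisfies
\begin{equation}\label{stop}
\max_{j<k}\zeta_j<x_{k-1},\qquad\zeta_k>x_k,\qquad|\zeta_{k-1}|>z.
\end{equation}

For large $b$, put $s=\lceil e^{b^2}\rceil$ and $v_k=\lceil\exp\{(b+x_k/\sqrt2)^2/2\}\rceil$. Code the label as $\sigma=\pm1$. There are three kinds of features: core features $B_i$ for $i\le v_1+J+s$, further null features $U_1,\dots,U_J$, and signal features $\sigma+G_\ell$ for $\ell\le s$. The core contains at least half of all features. The vector $(B,U,G)$ is centered Gaussian with unit variances and is independent of $\sigma$. Its correlations are:
\begin{itemize}
\item $\delta$ within the core, and $-1/3$ between $U_k$ and $U_{k+1}$;
\item $0$ for the pairs $(U_k,B_i)$ with $i\le v_k$, $(U_k,G_\ell)$ and $(G_\ell,G_{\ell'})$;
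\item $-\delta$ for all other pairs.
\end{itemize}
This matrix is positive definite for small $\delta\ge0$.

Write $\hat r$ for sample correlation, and let
$$\beta_k=\sqrt n\max_{i\le v_k}\hat r(U_k,B_i),\qquad\omega_k=\sqrt n\max_{\ell\le s}\hat r(U_k,\sigma+G_\ell).$$
Let $\hat\zeta_k$ be $\sqrt n/2$ times the difference of the class means of $U_k$. As $n\to\infty$, the $\hat\zeta_k$ and the scaled correlations inside these maxima have a joint Gaussian limit, which is continuous in $\delta$. At $\delta=0$, the limit of $\hat\zeta$ is $\zeta$. For fixed $k$, the correlations in $\beta_k$ then have i.i.d.\ standard normal limits. Those in $\omega_k$ have limits $(\zeta_k+g_{k\ell})/\sqrt2$, with $g_{k1},\dots,g_{ks}$ i.i.d.\ standard normal.

The maximum of $v$ i.i.d.\ standard normals is $\sqrt{2\log v}+o_P(1)$. So, as $b\to\infty$, the limits of $\beta_k$ and $\omega_k$ are $b+x_k/\sqrt2+o_P(1)$ and $b+\zeta_k/\sqrt2+o_P(1)$. Fix $b$ large and then $\delta>0$ small. By \eqref{stop}, for all large $n$, with probability greater than $\gamma$ some $k\ge2$ satisfies
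\begin{equation}\label{stop2}
\beta_1>\dots>\beta_J,\qquad\max_{j<k}\omega_j<\beta_{k-1},\qquad\omega_k>\beta_k,\qquad|\hat\zeta_{k-1}|>z.
\end{equation}

With probability tending to $1$, single linkage first joins the core into one cluster and the signal features into another. It next inserts the pairs of population correlation $0$. On \eqref{stop2}, the set $C$ consisting of the core and $U_1,\dots,U_{k-1}$ is then a node. It is next enlarged either by a signal feature or by $U_k$, which by that time is attached to the signal features. So all proper ancestors of $C$ meet $L$. By consistency, they are significant outside an event of vanishing probability.

Finally, multiply each $U_j$ by $\Lambda^j$, which does not change the tree. On \eqref{stop2}, $n/4$ times the squared distance between the class means at $C$ exceeds $\Lambda^{2(k-1)}z^2$. For each of the finitely many possible $C$, the permutation law of this statistic converges to the law of $|B|^2+\sum_{j<k}\Lambda^{2j}U_j^2$. For large $\Lambda$, the upper $\alpha/2$ quantile of this law is less than $\Lambda^{2(k-1)}z^2$. Hence, up to an event of vanishing probability, $p^C\le\alpha/2\le\alpha|C|/d$ and the null node $C$ is rejected.
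\end{proof}

Since $\alpha$ is arbitrary, the conclusion also holds for the Bonferroni combination of this test with any other valid test. So requiring consistency against all alternatives does not repair the general statement.

\section{Discussion}\label{disc}

Exactness and consistency of the node test do not justify learning the tree from the same data. What justifies it for GFS is a special property of matching statistics: they measure an interaction between the two ends of each edge, about which comparisons of averages reveal very little. The insensitivity behind zero Pitman efficiency \cite{bhatt} thus has a benefit, and Theorem \ref{budget} gives its exact order.

The budget $qH=o(n)$ is sharp for general rules. We do not claim that the ranges of $d$ in Theorem \ref{main} are sharp for single linkage. Also, when $d$ grows, the last term of \eqref{fwer} needs assumptions on the signal strength, which we have not studied. It would be interesting to extend Theorem \ref{cond} to spanning trees and nearest neighbor graphs, whose edges share endpoints.

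\section{Appendix}
\subsection{Technical Results}

\begin{lem}\label{rep}
There is a bounded symmetric function $h:[K]^2\to\R^{\binom K2}$ with mean zero and identity covariance under $\pi\otimes\pi$, with the following properties. Each coordinate of $h$ is a linear combination, with $O(1)$ bounded coefficients, of products $\phi(y)\psi(y')$ of $\pi$-centered functions bounded by $1$. Moreover, if $n$ is large and $|\hat\pi-\pi|$ is small, then for every matching $M$ the vector $W=N^{-1/2}\sum_{\{i,j\}\in M}h(Y_i,Y_j)$ satisfies
$$\big|\sqrt{T(M)}-|W|\big|\lesssim|W|\big(|\hat\pi-\pi|+n^{-1}\big)+\sqrt n\,|\hat\pi-\pi|^2+n^{-1/2}.$$
\end{lem}

\begin{proof}
Let $e_1,\dots,e_K$ be the standard basis. Let $g(y,y')$ list the entries above the diagonal of
$$(e_y-\pi)(e_{y'}-\pi)^\top+(e_{y'}-\pi)(e_y-\pi)^\top.$$
These matrices span the symmetric matrices with zero row sums. So the covariance $\Gamma(\pi)$ of the centered vector $g$ is nonsingular, uniformly over $\min_k\pi_k\ge\pi_*$. Its entries are $2(\Sigma_{kk'}\Sigma_{ll'}+\Sigma_{kl'}\Sigma_{lk'})$, where $\Sigma=\mathrm{diag}(\pi)-\pi\pi^\top$. Put $h=\Gamma(\pi)^{-1/2}g$.

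With $n_k=n\hat\pi_k$, we have $\e_0A_{kl}=n_kn_l/(n-1)$ and
$$\sum_{\{i,j\}\in M}g_{kl}(Y_i,Y_j)=A_{kl}-\frac{n_kn_l}n+n(\hat\pi_k-\pi_k)(\hat\pi_l-\pi_l).$$
Let $n_{klk'l'}$ count the ordered quadruples of distinct observations with labels $k,l,k',l'$. Then
$$\e_0[A_{kl}A_{k'l'}]=\mathbf 1\{(k,l)=(k',l')\}\,\e_0A_{kl}+\frac{n_{klk'l'}}{(n-1)(n-3)}.$$
Expanding gives $\mathrm{Cov}_0(A)=N\Gamma(\hat\pi)+O(1)$. Thus
$$A-\e_0A=\sqrt N\,\Gamma(\pi)^{1/2}W+O(1+n|\hat\pi-\pi|^2),$$
and $\mathrm{Cov}_0(A)/N=\Gamma(\pi)+O(|\hat\pi-\pi|+n^{-1})$. The bound follows.
\end{proof}

In the remaining lemmas, the independent variables are split into two lists $x=(x_i)$ and $y=(y_i)$ of equal length, held by Alice and Bob. Their joint law is $P$. In Theorem \ref{cond}, $x_i$ and $y_i$ are the variables at the two ends of an edge. A \emph{rectangle} is an event $\{x\in R_1,\ y\in R_2\}$. We write
$$V=\sum_i\phi_i(x_i)\psi_i(y_i),$$
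where the $\phi_i$ and $\psi_i$ are centered and bounded by $1$.

\begin{lem}\label{rect}
For $|\rho|\le1/8$, let $P_\rho$ have density $\prod_i(1+\rho\phi_i\psi_i)$ with respect to $P$. Every rectangle $R$ with $P(R)=e^{-b}>0$ satisfies
$$P_\rho(R)\ge P(R)\exp\big\{\rho\,\e[V\mid R]-13\rho^2b\big\}.$$
\end{lem}

\begin{proof}
Write $P(\cdot\mid R)=\mu\otimes\nu$. Let $\mu_i$ be the law of $x_i$ given $x_{<i}$ under $\mu$, and define $\nu_i$ likewise. Put $a_i=\int\phi_i\,d\mu_i$ and $c_i=\int\psi_i\,d\nu_i$. By the chain rule, the expected relative entropies of the $\mu_i$ and $\nu_i$, with respect to the marginals of $P$, sum to $b$. Pinsker's inequality gives
\begin{equation}\label{pinsker}
\sum_i(\e_\mu a_i^2+\e_\nu c_i^2)\le2b.
\end{equation}
Define a law $Q$ sequentially. Given the past, $(x_i,y_i)$ has density $1+\rho f_i$ with respect to $\mu_i\otimes\nu_i$, where $f_i=(\phi_i-a_i)(\psi_i-c_i)$. The conditional marginals are $\mu_i$ and $\nu_i$. So $Q$ couples $\mu$ and $\nu$, and $Q(R)=1$. This implies $-\log P_\rho(R)\le\KL(Q\|P_\rho)$.

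Put $g_i=\phi_i\psi_i$. The inequality $\log t\le t-1$ gives
$$(1+\rho f_i)\log\frac{1+\rho f_i}{1+\rho g_i}\le\rho(f_i-g_i)+\frac{\rho^2(f_i-g_i)^2}{1+\rho g_i}.$$
Now $f_i-g_i$ has mean $-a_ic_i$ under $\mu_i\otimes\nu_i$, and $|f_i-g_i|\le2|a_i|+|c_i|$. The right side therefore integrates to at most $-\rho a_ic_i+6\rho^2(a_i^2+c_i^2)$. By the chain rule and \eqref{pinsker},
\begin{equation}\label{kl}
\KL(Q\|P_\rho)\le b-\rho\sum_i\e_Q[a_ic_i]+12\rho^2b.
\end{equation}

It remains to decouple $a_i$ and $c_i$. For bounded $F(x)$ and $G(y)$, let $\Delta F_t$ and $\Delta G_t$ be the increments of their Doob martingales under $\mu$ and $\nu$. Both are also martingale differences under $Q$, in the joint filtration. Given the past, the mean of $\Delta F_t\Delta G_t$ equals
$$\rho\int\Delta F_t\,(\phi_t-a_t)\,d\mu_t\int\Delta G_t\,(\psi_t-c_t)\,d\nu_t.$$
The functions $\phi_t$ and $\psi_t$ have conditional variance at most $1$. Applying Cauchy--Schwarz and summing over $t$, we get
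$$|\mathrm{Cov}_Q(F,G)|\le\tfrac12|\rho|(\mathrm{Var}_\mu F+\mathrm{Var}_\nu G).$$
Take $F=a_i$ and $G=c_i$. By \eqref{pinsker}, $\sum_i\e_Q[a_ic_i]$ is within $|\rho|b$ of $\sum_i\e_\mu a_i\,\e_\nu c_i=\e[V\mid R]$. Substituting this in \eqref{kl} proves the lemma.
\end{proof}

For the next lemma, we give each party one extra independent uniform variable. These form an extra coordinate with $\phi=\psi=0$, so $V$ is unchanged.

\begin{lem}\label{part}
Let $E$ be a $(q,m)$-event with $P(E)\ge e^{-u}$, $u\ge1$, and let $\kappa$ be as in \eqref{kappa}. Up to a null set, $E$ has a countable partition into rectangles such that the rectangle $R$ containing $(x,y)$ satisfies
$$\e\big[\log(1/P(R))\,\big|\,E\big]\lesssim\kappa.$$
\end{lem}

\begin{proof}
We describe a conversation that decides $E$. Each transcript, complete or partial, corresponds to a rectangle. Given it, $x$ and $y$ are still independent. The expectation in the lemma is $\log(1/P(E))$ plus the entropy of the transcript given $E$, so it suffices to bound this entropy. We use twice the following consequence of Jensen's inequality:
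\begin{equation}\label{jensen}
\e[\mathbf 1_Ee^Z]\le1\quad\Longrightarrow\quad\e[Z\mid E]\le u.
\end{equation}

\emph{The queries.} Expanding its polynomial, we can write a query as the sign of $\langle v(x),w(y)\rangle$, where $v$ and $w$ take values in $\R^k$ and $k=O(1)$. To any $j\le k$ vectors $v_1,\dots,v_j$, associate the range of those $w$ for which the numbers $\langle v_i,w\rangle$ include both a positive and a negative one. These ranges have bounded VC dimension. By the $\eps$-net theorem \cite{hw}, there is a set of $O(1)$ points meeting every range of probability more than $1/4$ under the current law of $w(y)$.

Take the hyperplanes orthogonal to these points, together with the coordinate hyperplanes, and triangulate the resulting cones. This partitions $\R^k$ into $O(1)$ relatively open simplicial cones. The sign of $\langle\cdot,w\rangle$ is nonconstant on such a cone exactly when $w$ lies in the range of its generators. That range misses the net, so it has probability at most $1/4$.

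Alice announces the cone containing $v(x)$. Bob replies with the sign if it is constant on that cone, and with ``undecided'' otherwise. In the latter case they repeat, using the new conditional laws. Each round settles the query with conditional probability at least $3/4$. So the total number $I$ of rounds for all the queries satisfies $\e\,2^I\le3^q$. By \eqref{jensen}, $\e[I\mid E]\lesssim q+u$. The transcripts form a prefix-free code over a bounded alphabet, so this stage has entropy $O(q+u)$ given $E$.

\emph{The half-spaces.} The parties now check at most $m$ half-spaces in turn, and stop if one fails. Up to a null set, each can be written as $\{a(x)<b(y)\}$ with $a$ and $b$ atomless. To see this, break ties lexicographically with the extra uniform variables, adding $1$ to one of them according to whether the inequality is strict. Then apply the distribution function of the mixture of the two resulting laws.

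By continuity, on the current rectangle there is a number $\theta$ for which the events $\{a>\theta\}$ and $\{b<\theta\}$ have the same conditional probability $r$. Alice and Bob each announce whether their event occurs. If neither occurs, the half-space holds. If both occur, it fails. Otherwise the round is \emph{mixed}, and they repeat. A round is mixed with probability $2r(1-r)\le1/2$, so this procedure terminates almost surely.

Fix $t\in(0,1/2]$, and give the three outcomes the weights $1-t^2$, $0$ and $1+t$, respectively. The conditional mean of the weight is
$$(1-t^2)(1-r)^2+2(1+t)r(1-r)=1-\big(r-t(1-r)\big)^2\le1.$$
The product of the weights is thus a nonnegative supermartingale. If $J$ is the number of mixed rounds, we obtain $\e[\mathbf 1_E(1-t^2)^m(1+t)^J]\le1$. By \eqref{jensen}, with $t=\min\{1/2,\sqrt{u/m}\}$,
$$\e[J\mid E]\lesssim u/t+mt\lesssim u+\sqrt{mu}.$$
On $E$, this stage is determined by listing, for each mixed round, the index of the half-space and the party whose event occurred. With a final stop symbol, this is a prefix-free code over $2m+1$ letters. Its entropy given $E$ is at most $(\e[J\mid E]+1)\log(2m+1)$. Adding the two stages proves the lemma.
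\end{proof}

\begin{lem}\label{mean}
Under the assumptions of Lemma \ref{part}, $|\e[V\mid E]|\lesssim\sqrt{u\kappa}$.
\end{lem}

\begin{proof}
Sum the inequality of Lemma \ref{rect} over the partition of Lemma \ref{part}, and apply Jensen's inequality. For $|\rho|\le1/8$, this gives
$$1\ge P_\rho(E)\ge e^{-u}\exp\big\{\rho\,\e[V\mid E]-O(\rho^2\kappa)\big\}.$$
Since $u\le\kappa$, we may take $\rho=\pm\frac18\sqrt{u/\kappa}$, and the bound follows.
\end{proof}

\end{document}
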